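# ON THE VALUE OF INFORMATION IN STOCHASTIC PROGRAMMING – GENERALIZED SIMPLE RECOURSE PROBLEMS WITH GIVEN MARGINALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized simple recourse problem with $n$ variables and $l$ random constraints is determined by $l$ marginal distributions, but its expected value of perfect information is not. We study the least value of information compatible with given compactly supported marginals.

Consider a concave problem with random right-hand side only, in which the marginal densities (on intervals) and the curvatures of the penalties are bounded above and below, and the kinks of the penalties are bounded. The least value is exactly zero if the constraint gradients at the optimum have leverage below a constant independent of $n$ and $l$. The proof rests on a joint mixability theorem for up to a constant times $l$ simultaneous linear equations.

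For $L$-Lipschitz summands on a ball of radius $R$, the worst case is exactly $LR\sqrt{\min(n,l)}$ under concavity. Without concavity it has order $LR$ for $n=1$ and $LR\sqrt{\min(n,l)}\,l^{1/2-1/n}$ for $n\ge3$. For $n=2$ it is determined within a factor $\sqrt{\log 2l}$.

**Key words:** stochastic programming, generalized simple recourse, value of perfect information, given marginals, joint mixability, discrepancy.

## 1. Introduction

Let

- $X\subset\mathbb R^n$ be a nonempty compact set,
- $F_1,\dots,F_l$ be distributions on $\mathbb R$ with compact supports $Z_1,\dots,Z_l$,
- $\Pi$ be the set of distributions of $\xi=(\xi_1,\dots,\xi_l)$ with these marginals (their *couplings*),
- $f_i(x)$, $g_i(x,z_i)$, $h_i^+(y)$, $h_i^-(y)$, $i=1,\dots,l$, be continuous real functions, with $h_i^\pm(0)=0$.

In the generalized simple recourse problem of Kaňková [6], a deviation $s=\xi_i-f_i(x)$ is corrected with the second-stage result

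$$\psi_i(s)=h_i^+(s)\quad(s\ge0),\qquad \psi_i(s)=h_i^-(-s)\quad(s\le0).$$

Lemma 1 of [6] gives conditions under which the inner problem has this value, and we take this form as the starting point. Put

$$\varphi_i(x,z_i)=g_i(x,z_i)+\psi_i(z_i-f_i(x)),\qquad \Phi(x,z)=\sum_{i=1}^l\varphi_i(x,z_i).$$

The outer problem is then the following one. Find

$$\max_{x\in X}\bar\Phi(x),\qquad \bar\Phi(x)=\sum_{i=1}^l\mathsf E_{F_i}\varphi_i(x,\xi_i).\tag{1}$$

We denote an optimal solution by $x^*$.

A main point of [6] is that neither (1) nor its stability involves the dependence among the $\xi_i$. A decision maker therefore has reason to estimate the marginals only. Suppose that this decision maker is offered a perfect forecast of $\xi$. Its expected value,

$$V(G)=\mathsf E_G\max_{x\in X}\Phi(x,\xi)-\max_{x\in X}\bar\Phi(x)\ \ge 0,$$

does depend on the coupling $G$. What can be relied upon is

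$$\Delta=\min_{G\in\Pi}V(G).\tag{2}$$

We shall ask how large $\Delta$ can be, and whether it can vanish although every constraint is random. There are three answers.

1. For concave problems with curved penalties and regular marginals, $\Delta=0$ as soon as no constraint has large leverage (Theorem 2). One decision is then optimal in almost every scenario.
2. For concave Lipschitz summands, $\Delta$ has a sharp bound that stops growing at $l=n$ (Theorem 3).
3. For general Lipschitz summands, $\Delta$ can grow without bound in $l$ exactly when $n\ge2$ (Theorem 4).

REMARKS. 1. The function $V$ is weakly continuous on the set of all distributions on $Z_1\times\dots\times Z_l$, and $\Pi$ is weakly compact. Hence the minimum in (2) is attained.

2. Below, $\|\cdot\|$ is the Euclidean norm, $\log$ has base 2, and $c,C$ are positive absolute constants that may change from line to line. Inequalities between measures are meant setwise.

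## 2. Some auxiliary assertions

We begin with assertions on signs and partitions. The first is the Komlós conjecture, settled in 2026 by Guo, Fang and Lu [5]. As it is recent, we reproduce the short argument due to Karingula and Lovett [7].

**Lemma 1.** *If $v_1,\dots,v_m\in\mathbb R^d$ and $\|v_j\|\le1$, then $\|\sum_j\varepsilon_jv_j\|_\infty\le29$ for some signs $\varepsilon_j=\pm1$.*

*Proof.* Let $p$ be a finitely supported probability function on $\mathbb R^d$ with mean $b$, such that

$$\sum_x|p(x+6v_j)-p(x)|\le 2/3,\qquad j=1,\dots,m.\tag{3}$$

We show that $b+\sum_j\varepsilon_jv_j\in\operatorname{conv}\operatorname{supp}p$ for some signs, by induction on $m$ for all $d$ at once. The case $m=0$ is clear.

Put $v=3v_m$ and

$$p'(x,0)=\tfrac12\max\{p(x+v),p(x-v)\},\qquad p'(x,1)=\tfrac12\min\{p(x+v),p(x-v)\}.$$

This is a probability function on $\mathbb R^{d+1}$ with mean $(b,\beta)$, where $\beta\ge1/3$. Sorting two pairs of numbers does not increase their $\ell_1$ distance, so $p'$ satisfies (3) for the vectors $(v_j,0)$, $j<m$. Hence some point $(b+\sum_{j<m}\varepsilon_jv_j,\beta)$ is a convex combination of points of $\operatorname{supp}p'$.

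For a support point $(x,0)$, one of $x\pm v$ lies in $\operatorname{supp}p$. For a support point $(x,1)$, both do. Thus $b+\sum_{j<m}\varepsilon_jv_j+sv_m\in\operatorname{conv}\operatorname{supp}p$ for all $s$ in a closed subinterval of $[-3,3]$ of length $6\beta\ge2$. This interval contains $1$ or $-1$, which completes the induction.

By approximation, assume that all $v_j$ lie in a lattice $M^{-1}\mathbb Z^d$, $M\in\mathbb N$. Let $w(x)=\prod_k(9\pi)^{-1/2}\cos(x_k/18)$ on $[-9\pi,9\pi]^d$ and $w=0$ elsewhere. Then $\|w\|_{L^2}=1$ and $\|\partial_uw\|_{L^2}=\|u\|/18$, so

$$\int|w^2(x+u)-w^2(x)|\,dx\le\|u\|/9.$$

Round a random vector with density $w^2$ to the nearest lattice point. Its distribution satisfies (3), has mean zero, and is carried by $[-29,29]^d$. ∎

**Lemma 2.** *Let $\sum_{i=1}^la_ia_i^T=I$ and $\|a_i\|^2\le\tau$. If $k$ is a power of two and $k\tau\le10^{-3}$, then $\{1,\dots,l\}$ can be divided into $k$ sets $J$, each satisfying $M_J:=\sum_{j\in J}a_ja_j^T\succeq I/(2k)$.*

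*Proof.* Marcus, Spielman and Srivastava [11, Corollary 1.5] proved the following. If $\sum u_iu_i^T=I$ and $\|u_i\|^2\le\delta$, then the sum splits into two parts of norm at most $(2^{-1/2}+\delta^{1/2})^2$. For $\delta\le10^{-3}$, each part is consequently $\succeq\frac12(1-4\sqrt\delta)I$.

We apply this repeatedly, as in [14]. If $M_J\succeq2^{-s-1}I$ after $s$ halvings, we split the vectors $M_J^{-1/2}a_j$, $j\in J$, with $\delta_s=2^{s+1}\tau$. The required lower bound persists up to $k$ sets, since

$$\prod_{s:\,2^{s+1}\le k}(1-4\sqrt{\delta_s})\ge1-14\sqrt{k\tau}\ge\tfrac12.\qquad∎$$

For the nonconcave case we introduce

$$b(1,l)=1,\qquad b(2,l)=\log 2l,\qquad b(n,l)=\sqrt{\min(n,l)}\;l^{1/2-1/n}\quad(n\ge3).$$

We also put $\underline b(2,l)=\sqrt{\log 2l}$, and $\underline b(n,l)=b(n,l)$ for $n\ne2$.

**Lemma 3.** *Let $X$ lie in the unit ball, and let $n\le2$ or $m\ge n$. If $u_1,\dots,u_m$ are 1-Lipschitz on $X$ and vanish at a common point, then $\max_X|\sum_j\varepsilon_ju_j|\le Cb(n,m)$ for some signs.*

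*Proof.* We combine chaining with partial colouring, in the manner of [12]. The theorem of Lovett and Meka [10, Theorem 4] gives the following. Let $\theta^0\in[-1,1]^m$, $v_\alpha\in\mathbb R^m$ and $c_\alpha\ge0$, with $\sum_\alpha e^{-c_\alpha^2/16}\le m/16$. Then some $\theta\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|\langle\theta-\theta^0,v_\alpha\rangle|\le c_\alpha\|v_\alpha\|$ for all $\alpha$. (Exact values $\pm1$ and countable families follow from their statement by compactness.)

We claim that, for every $m$ and $\theta^0$, at least half of the coordinates can be brought to $\pm1$ with

$$\max_X\Big|\sum_j(\theta_j-\theta^0_j)u_j\Big|\le C\sqrt n\,m^{1/2-1/n}.\tag{4}$$

For $m<32$ this follows from $|u_j|\le2$. Otherwise put $\delta_k=4(m/32)^{-1/n}2^{-k}$ for $k\ge0$. By the volume bound, $X$ contains a $\delta_k$-net $X_k$ of at most $2^{kn}m/32$ points. Write $u=(u_1,\dots,u_m)$ and use

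- the vectors $u(x)$, $x\in X_0$, with threshold $0$,
- the vectors $u(x)-u(x')$, where $x\in X_k$, $k\ge1$, and $x'$ is a nearest point of $X_{k-1}$, with threshold $5\sqrt{kn}$.

The exponential sum is at most $\frac m{32}\sum_{k\ge0}2^{-kn}\le m/16$. On the dense set $\bigcup_kX_k$, the function in (4) is bounded by $\sum_{k\ge1}5\sqrt{knm}\,\delta_{k-1}$. This proves (4).

Start from $\theta^0=0$ and repeat with the coordinates that are not yet $\pm1$. Their number at least halves each time. The errors (4) sum to at most $C$ for $n=1$, to $C\log2m$ for $n=2$, and to $C\sqrt n\,m^{1/2-1/n}$ for $n\ge3$. ∎

**Lemma 4.** *For all $n,l$ there are 1-Lipschitz functions $f_i:\mathbb R^n\to[-1,1]$ such that*

$$\max_{\|x\|\le1}\sum_{i=1}^lz_if_i(x)\ge c\,\underline b(n,l)\qquad\text{for every }z\in\{-1,1\}^l.$$

*Proof.* Functions that we do not specify are zero. For $n=1$ take $f_1(x)=\sin x$.

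For $n=2$ take the functions $\sin(2\pi\langle k,x\rangle)/(2\pi\|k\|)$ with $k\in\{1,\dots,\lfloor\sqrt l\rfloor\}^2$. They are odd, and orthogonal on $[-\frac12,\frac12]^2$. The maximum of a signed sum is therefore at least its $L^2$ norm on this square, which is $(\sum_k1/(8\pi^2\|k\|^2))^{1/2}\ge c\sqrt{\log2l}$.

For $n\ge3$ put $s=\min(n,l)$ and $t=\lfloor l/s\rfloor$. Let $A$ be a $32t\times t$ matrix of independent fair signs, and fix $z\in\{-1,1\}^t$. By the Paley–Zygmund inequality, each row $a$ satisfies $|(Az)_a|\ge\sqrt t/2$ with probability at least $3/16$. By Hoeffding's inequality, fewer than $2t$ rows do so with probability at most $e^{-t}$. Since $2^te^{-t}<1$, we can fix $A$ such that the average of $|(Az)_a|$ over $a$ is at least $\sqrt t/32$ for every $z$.

Let $M=32t\,2^s$. The unit ball contains $M$ points with mutual distances at least $\delta=M^{-1/n}\ge l^{-1/n}/7$. Label them $x_{\sigma,a}$, with $\sigma\in\{-1,1\}^s$ and $a\le32t$. Set

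$$f_{p,j}(x_{\sigma,a})=\tfrac\delta2\,\sigma_pA_{aj},\qquad p\le s,\ j\le t,$$

and extend these to 1-Lipschitz functions with values in $[-1,1]$. (A similar product with all sign patterns is used in [8].) For sign vectors $z^1,\dots,z^s\in\{-1,1\}^t$, the maximum of the signed sum is at least

$$\frac\delta2\max_a\sum_p|(Az^p)_a|\ge\frac{\delta s\sqrt t}{64}\ge c\,b(n,l).\qquad∎$$

DEFINITION. The *leverage* $\tau(a_1,\dots,a_l)$ of vectors in $\mathbb R^n$ is the least $\tau\ge0$ such that

$$\langle a_i,v\rangle^2\le\tau\sum_j\langle a_j,v\rangle^2\qquad\text{for all }i\text{ and }v.$$

For spanning vectors the leverage is at least $n/l$. Equality holds if the vectors have equal norms and $\sum a_ia_i^T$ is a multiple of $I$.

DEFINITION. Let $q,r>0$, and let $U_r$ be the uniform distribution on $[-r,r]$. A distribution $\mu$ is *$(q,r)$-regular* if it is carried by an interval of length 1 and $\mu\ge q\,(\rho*U_r)$ for some distribution $\rho$ with the same mean as $\mu$.

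Necessarily $q\le1$ and $r\le1/2$. A regular distribution may have atoms and gaps.

**Lemma 5.** *Let $D$ be a union of at most two closed intervals, with $\operatorname{diam}D\le1$. If $\mu$ is carried by $D$ and has there a density between $\theta>0$ and $\Theta$, then $\mu$ is $(q,r)$-regular with $q=\theta/(4\Theta)$ and $r=1/(192\Theta^3)$.*

*Proof.* Clearly $\Theta\ge1$. The set $D'=\{t:[t-r,t+r]\subset D\}$ satisfies $\mu(D\setminus D')\le4r\Theta=1/(48\Theta^2)$. Let $\mu'=\mu(\cdot\mid D')$, and let $m,m'$ be the means of $\mu,\mu'$. Then $|m-m'|\le1/(48\Theta^2)$.

The density of $\mu'$ is at most $2\Theta$, so its variance $\sigma^2$ is at least $1/(48\Theta^2)$. Hence

$$\rho(dt)=\big[1+(m-m')(t-m')/\sigma^2\big]\,\mu'(dt)$$

is a distribution with mean $m$ and density at most $4\Theta$. The measure $\rho*U_r$ is carried by $D$ and also has density at most $4\Theta$. ∎

## 3. Coupling studies

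First we shall pass from signs to arbitrary marginals. The argument is a randomized form of the halving method of Lovász, Spencer and Vesztergombi [9].

**Lemma 6.** *Let $\mu_i$ be distributions on compact sets $I_i\subset\mathbb R$, and let $Y_i$ be continuous maps of $I_i$ into a Banach space $\mathcal B$, $i=1,\dots,l$. Suppose that any $m$ vectors of the form $Y_i(z)-Y_i(z')$, with repeated indices allowed, have a signed sum of norm at most $D(m)$. Then there is a coupling $\zeta$ of the $\mu_i$ such that*

$$\Big\|\sum_i\big(Y_i(\zeta_i)-\mathsf EY_i(\zeta_i)\big)\Big\|_{\mathcal B}\le\sum_{t\ge1}2^{-t}D(2^{t-1}l)\qquad\text{almost surely}.$$

*Proof.* Assume first that each $\mu_i$ is uniform on a list of $2^T$ points, with repetitions allowed. We shorten the lists step by step.

When they have length $2^t$, divide each into pairs $(z,z')$. Sign the $2^{t-1}l$ differences $Y_i(z)-Y_i(z')$ as in the assumption, and multiply all the signs by one new fair random sign. Keep $z$ if its pair has sign $+1$, and keep $z'$ otherwise. The sum over $i$ of the list averages of $Y_i$ changes by $2^{-t}$ times the signed sum.

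Every entry survives a step with conditional probability $1/2$. After $T$ steps the remaining entry $\zeta_i$ therefore has distribution $\mu_i$, and the bound holds.

In general, approximate the $\mu_i$ weakly by such lists and take a weak limit point of the couplings. The means of the $Y_i$ converge in norm by uniform continuity, so the bound is preserved. ∎

The next assertion gives exact linear equations, at the price of an error in the marginals. A small, randomly selected group of coordinates absorbs the residual left by Lemma 6.

**Lemma 7.** *Let $\mu_1,\dots,\mu_l$ be $(q,r)$-regular distributions with mean zero, carried by closed intervals $I_i$ of length 1. Let $\tau(a_1,\dots,a_l)\le10^{-6}qr^2$. If $\nu_i$ are any distributions on $I_i$ with mean zero, then there is a random vector $y\in\prod_iI_i$ such that*

$$\sum_iy_ia_i=0\ \text{ a.s.},\qquad\mathsf Ey=0,\qquad\operatorname{law}(y_i)\le\nu_i+\mu_i\quad(i=1,\dots,l).$$

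*Proof.* If all $a_i$ vanish, there is nothing to prove. Otherwise pass to their span and change coordinates linearly, so that $\sum a_ia_i^T=I$ and $\|a_i\|^2\le\tau\le10^{-6}qr^2$. Let $k$ be the power of two in $[4/q,8/q)$, and take the partition of Lemma 2.

Fix one of its sets $J$. Define a linear map $B$ into $\mathbb R^J$ by $(Bu)_j=\langle a_j,M_J^{-1}u\rangle$. Then

$$\sum_{j\in J}(Bu)_ja_j=u,\qquad \|Ba_i\|^2=\langle a_i,M_J^{-1}a_i\rangle\le2k\tau,\qquad 29\sqrt{2k\tau}\le r/4.\tag{5}$$

Let $\rho_j$ be the distributions from the definition of regularity. They have mean zero, and $\operatorname{supp}\rho_j+[-r,r]\subset I_j$. Apply Lemmas 1 and 6 to $Y_i(z)=zBa_i$ in the maximum norm. We obtain a random vector $\zeta$, with $\zeta_j\sim\rho_j$ for $j\in J$ and $\zeta_i\sim\nu_i$ for $i\notin J$, such that

$$e=B\sum_{i=1}^l\zeta_ia_i\qquad\text{satisfies}\qquad\|e\|_\infty\le r/4\ \text{ a.s.},\quad\mathsf Ee=0.$$

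Lemma 1 also gives $\sigma\in\{-1,1\}^J$ with $\|B\sum_{j\in J}\sigma_ja_j\|_\infty\le1/2$. By (5), the vector $w=\sigma-B\sum_{j\in J}\sigma_ja_j$ satisfies

$$\sum_{j\in J}w_ja_j=0,\qquad \tfrac12\le|w_j|\le\tfrac32.$$

Let $t\sim U_{r/2}$ be independent of $\zeta$, and put

$$y_i=\zeta_i\quad(i\notin J),\qquad y_j=\zeta_j-e_j+tw_j\quad(j\in J).$$

Then $\sum_iy_ia_i=0$ and $\mathsf Ey=0$. Given $\zeta$, each $y_j$ with $j\in J$ is uniform on a subinterval of $[\zeta_j-r,\zeta_j+r]$ of length at least $r/2$. Consequently

$$\operatorname{law}(y_j)\le4\,(\rho_j*U_r)\le(4/q)\,\mu_j.$$

Finally, select $J$ uniformly among the $k$ sets. This gives $\operatorname{law}(y_i)\le\nu_i+\frac4{kq}\mu_i\le\nu_i+\mu_i$. ∎

## 4. Results on the value of information

The freedom to choose $\nu_i$ in Lemma 7 allows us to remove the error in the marginals completely.

**Theorem 1.** *Let $a_1,\dots,a_l\in\mathbb R^n$. If*

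1. *the distributions $\mu_1,\dots,\mu_l$ are $(q,r)$-regular,*
2. *$\tau(a_1,\dots,a_l)\le10^{-6}qr^2$,*

*then there are random variables $\lambda_i\sim\mu_i$ such that $\sum_i\lambda_ia_i$ is almost surely constant.*

*Proof.* Translate the $\mu_i$ to have mean zero, and let $I_i$ be as in Lemma 7. Put

$$\mathcal H=\Big\{y\in\prod_iI_i:\ \sum_iy_ia_i=0\Big\}.$$

The $l$-tuples of marginals of distributions on $\mathcal H$ form a nonempty, convex, weakly compact set. Suppose that $(\mu_i)$ lies outside it. By separation, there are continuous functions $u_i$ on $I_i$ such that

$$\sum_i\int u_i\,d\mu_i<\sum_i\mathsf Eu_i(y_i)\qquad\text{for every random }y\in\mathcal H.\tag{6}$$

Let $\nu_i$ minimize $\int u_i\,d\nu$ over the distributions $\nu$ on $I_i$ with mean zero. The minimum is the value at $0$ of the convex envelope of $u_i$. Since $\mu_i$ is nondegenerate, $0$ is interior to $I_i$. Hence there is an affine function $\ell_i\le u_i$ with $\ell_i(0)=\int u_i\,d\nu_i$.

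The nonnegative function $u_i-\ell_i$ has $\nu_i$-integral zero. For the vector $y$ of Lemma 7 we therefore get

$$\mathsf Eu_i(y_i)=\ell_i(0)+\mathsf E(u_i-\ell_i)(y_i)\le\ell_i(0)+\int(u_i-\ell_i)\,d\mu_i=\int u_i\,d\mu_i.$$

This contradicts (6). ∎

REMARK. The linear dependence on $q$ cannot be improved. Take $n=1$, $a_i=1$, $\mu_1=U_{1/2}$, and $\mu_i=qU_{1/2}+(1-q)\delta_0$ for $i\ge2$. A constant sum must be zero, so almost surely some $\lambda_i$ with $i\ge2$ is nonzero. This requires $(l-1)q\ge1$, while $\tau=1/l$.

**Theorem 2.** *Let $K\ge1$, let $X$ be convex, and let $x^*$ solve (1). Suppose that, for $i=1,\dots,l$,*

1. *$g_i$ does not depend on $z_i$, and $\Phi(\cdot,z)$ is concave on $X$ for every $z\in\prod_jZ_j$,*
2. *$Z_i$ is an interval on which $F_i$ has a density between $1/K$ and $K$,*
3. *$h_i^\pm$ are twice continuously differentiable on $[0,\infty)$, with*
$$1/K\le-(h_i^\pm)''\le K,\qquad 0\le-(h_i^+)'(0)-(h_i^-)'(0)\le K,$$
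4. *$f_i$ is differentiable at $x^*$, and the gradients $a_i=\nabla f_i(x^*)$ satisfy $\tau(a_1,\dots,a_l)\le cK^{-28}$, where $c$ is a sufficiently small absolute constant.*

*Then $\Delta=0$. More precisely, for some $G\in\Pi$ the point $x^*$ maximizes $\Phi(\cdot,\xi)$ over $X$ almost surely.*

*Proof.* Define the marginal price of the $i$-th constraint by

$$\pi_i(z)=-\psi_i'(z-f_i(x^*)),\qquad z\ne f_i(x^*).$$

It is strictly increasing. Its derivative lies in $[1/K,K]$, apart from one jump of size at most $K$. Also, $Z_i$ has length at most $K$.

Thus $\pi_i(\xi_i)/(2K^2)$ is carried by a union of at most two intervals, of diameter at most 1, and has there a density between $2$ and $2K^4$. By Lemma 5 its distribution is $(q,r)$-regular, with $qr^2$ equal to an absolute constant times $K^{-28}$.

Apply Theorem 1 and invert the maps $\pi_i$. We obtain $G\in\Pi$ under which

$$\sum_i\big(\pi_i(\xi_i)-\mathsf E\pi_i(\xi_i)\big)a_i=0\qquad\text{a.s.}\tag{7}$$

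The $g_i$ cancel in $\Phi(\cdot,\xi)-\bar\Phi$. Since $\xi_i\ne f_i(x^*)$ almost surely, dominated convergence and the chain rule show that this difference is almost surely differentiable at $x^*$. Its gradient is the left side of (7).

Let $x\in X$ and $x_t=x^*+t(x-x^*)$. By concavity and the optimality of $x^*$, as $t\downarrow0$,

$$t\,[\Phi(x,\xi)-\Phi(x^*,\xi)]\le\Phi(x_t,\xi)-\Phi(x^*,\xi)=\bar\Phi(x_t)-\bar\Phi(x^*)+o(t)\le o(t).$$

Hence $\Phi(x,\xi)\le\Phi(x^*,\xi)$ for all $x\in X$. ∎

REMARKS. 1. If the $f_i$ are affine and the $g_i$ are concave, then the concavity in Assumption 1 follows from Assumption 3. Assumption 4 is then a condition on the technology matrix alone. Well spread rows satisfy it for $l\ge CK^{28}n$.

2. Let $\Phi(x,z)=-\|z-Ax\|^2$, where $A$ has rank $n$, and let $X$ be a large ball. Then $V(G)=\mathsf E_G\|H(\xi-\mathsf E\xi)\|^2$, where $H$ is the orthogonal projection onto the range of $A$. Independent components with variance $\sigma^2$ give $V=n\sigma^2$ for every $l$. For $l=n$ all couplings give this value, so the linear order of $l$ in Remark 1 is optimal.

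3. Curvature cannot be omitted. Let $\Phi(x,z)=x/2-\sum_i|z_i-x|$, $X=[-1,1]$ and $F_i=U_1$. Then $x^*=1/(2l)$, and the slope of $\Phi(\cdot,\xi)$ at $x^*$ lies almost surely in $\frac12+\mathbb Z$. Hence $\Delta>0$ for every $l$.

Without curvature, densities or small leverage, concavity still keeps $\Delta$ bounded. The proof uses the argument of the Shapley–Folkman–Starr theorem in its variance form [2].

**Theorem 3.** *Let $X$ be convex and lie in a ball of radius $R$. Suppose that, for every $z_i\in Z_i$, the function $\varphi_i(\cdot,z_i)$ is concave and $L_i$-Lipschitz on an open convex set containing $X$, where $L_1\ge\dots\ge L_l$. Then*

$$\Delta\le R\Lambda,\qquad \Lambda=\Big(\sum_{i\le\min(n,l)}L_i^2\Big)^{1/2}.$$

*For all $n,l,R$ and $L_i$, equality holds for some problem with linear $f_i$ and $h_i^\pm$.*

*Proof.* By weak compactness and continuity of $V$, it suffices to treat finitely supported marginals. Optimality of $x^*$ gives supergradients $s_i(z)$ of $\varphi_i(\cdot,z)$ at $x^*$ such that $\bar s=\sum_i\mathsf E_{F_i}s_i$ satisfies $\langle\bar s,x-x^*\rangle\le0$ on $X$. We have $\|s_i(z)\|\le L_i$.

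Consider the polytope of $l$-tuples $(p_i)$ of distributions on the $Z_i$ with $\sum_i\mathsf E_{p_i}s_i=\bar s$. It is defined by nonnegativity and $l+n$ equations. At a vertex, therefore, at most $n$ of the $p_i$ are nondegenerate.

Write $(F_i)$ as a convex combination of vertices, and let $G\in\Pi$ be the corresponding mixture of product distributions. Under each product, $S=\sum_is_i(\xi_i)-\bar s$ satisfies $\mathsf ES=0$ and $\mathsf E\|S\|^2\le\Lambda^2$. If $x_0$ is the centre of the ball, then for all $x\in X$

$$\Phi(x,\xi)-\Phi(x^*,\xi)\le\langle S,x-x^*\rangle\le R\|S\|+\langle S,x_0-x^*\rangle.\tag{8}$$

Maximizing over $x$ and taking expectations gives $V(G)\le R\Lambda$.

For equality, take $X=\{\|x\|\le R\}$, $g_i=0$, $\psi_i(s)=-L_i|s|$, and $\xi_i=\pm R$ with equal probabilities. Let $f_i(x)=x_i$ for $i\le\min(n,l)$, and $f_i=0$ otherwise. On $X$,

$$\Phi(x,\xi)=-R\sum_{i\le l}L_i+\sum_{i\le\min(n,l)}L_ix_i\operatorname{sign}\xi_i.$$

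Thus $V(G)=R\Lambda$ for every $G\in\Pi$. ∎

Lipschitz nonlinear constraints, which are admitted in [6], change the order of $\Delta$.

**Theorem 4.** *Let $X$ lie in a ball of radius $R$. If $\varphi_i(\cdot,z_i)$ is $L$-Lipschitz on $X$ for all $i$ and $z_i\in Z_i$, then there is $G\in\Pi$ under which $W=\Phi(\cdot,\xi)-\bar\Phi$ satisfies*

$$\max_XW-\min_XW\le CLR\,b(n,l)\qquad\text{a.s.}\tag{9}$$

*In particular, $\Delta\le CLR\,b(n,l)$. Conversely, for all $n,l$ there is such a problem, with $X$ a ball, $g_i=0$ and linear $h_i^\pm$, for which $\Delta\ge cLR\,\underline b(n,l)$.*

*Proof.* By translation and scaling, let $L=1$ and let the ball be the unit ball. If $n\ge3$ and $l<n$, then $b(n,l)\ge l/2$. Every coupling then satisfies (9), because $W$ is $2l$-Lipschitz.

Otherwise fix $x_0\in X$ and apply Lemma 6 to $Y_i(z)=\varphi_i(\cdot,z)-\varphi_i(x_0,z)$, in the space of continuous functions on $X$. Lemma 3 allows $D(m)=Cb(n,m)$ for the values $m\ge l$ that are used. Since $b(n,2^tl)\le2^{1+t/2}b(n,l)$, the series in Lemma 6 is at most $Cb(n,l)$. This proves (9).

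The bound on $\Delta$ follows from $\Phi(x,\xi)-\Phi(x^*,\xi)\le W(x)-W(x^*)$.

For the converse, let $X$ be the unit ball and take the $f_i$ of Lemma 4. Let $\psi_i(s)=-|s|$, and let $\xi_i=\pm1$ with equal probabilities. Then

$$\Phi(x,\xi)=-l+\sum_i\xi_if_i(x),\qquad\bar\Phi=-l,$$

and Lemma 4 gives $V(G)\ge c\,\underline b(n,l)$ for every $G\in\Pi$. ∎

## 5. Applications to empirical estimates

Theorem 4 of [6] requires independence within each marginal sample and leaves the dependence between the $l$ samples free. For equal sample sizes $N$ and uniformly bounded constants, its error scale is $l/\sqrt N$. We shall see how much this freedom can change the bias of the estimate.

Let $\xi^1,\dots,\xi^N$ be independent with distribution $G\in\Pi$. The bias of the empirical optimal value is

$$V_N(G)=\mathsf E\max_{x\in X}\frac1N\sum_{k=1}^N\Phi(x,\xi^k)-\max_X\bar\Phi.$$

**Theorem 5.** *In each of the following cases there is one $G\in\Pi$ for which the assertion holds for all $N\ge1$.*

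1. *Under the assumptions of Theorem 2, $x^*$ almost surely solves the empirical problem, and $V_N(G)=0$.*
2. *Under the assumptions of Theorem 3, $V_N(G)\le R\Lambda/\sqrt N$.*
3. *Under the assumptions of Theorem 4, $V_N(G)\le CLR\,b(n,l)\sqrt{n\log(2l)/N}$.*

*Proof.* In the first case, $x^*$ maximizes every term of the average.

In the second case, average the first inequality of (8) over the sample. This replaces $S$ by a centred vector with second moment at most $\Lambda^2/N$. The passage from finite supports is unchanged, since every $V_N$ is weakly continuous.

In the third case, let $\beta$ be the right side of (9). We may assume $\beta\ge LR$. The increments of $W$ are centred and bounded by $d(x,x')=\min\{\beta,2lL\|x-x'\|\}$. If $\overline W$ is the average of $N$ independent copies of $W$, then $\sqrt N\,\overline W$ has subgaussian increments with respect to $d$, by Hoeffding's inequality. Dudley's entropy bound gives

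$$V_N(G)\le\mathsf E\max_X\big[\overline W-\overline W(x^*)\big]\le\frac C{\sqrt N}\int_0^\beta\sqrt{n\log(1+4lLR/\varepsilon)}\,d\varepsilon\le C\beta\sqrt{\frac{n\log2l}N}.\qquad∎$$

REMARK. Take $X=[-1,1]$, $\varphi_i=-|z_i-x|$ and $\xi_i=\pm1$ with equal probabilities. The bias has order $l/\sqrt N$ for identical components and $\sqrt{l/N}$ for independent ones. Theorem 5 gives at most $1/\sqrt N$. The couplings in its first two cases are built from $x^*$, so these are existence statements and not numerical methods.

## 6. Conclusion

The marginals determine a generalized simple recourse problem, but they guarantee little about the worth of a forecast. Under the assumptions of Theorem 2 they guarantee nothing. Two quantitative points remain open: the gap between $\sqrt{\log 2l}$ and $\log 2l$ for $n=2$ in Theorem 4, and the best power of $r$ in Theorem 1.

We know of no earlier study of (2) for recourse problems. The opposite extreme, the largest expected maximum under given marginals, goes back to Meilijson and Nádas [13]. Agrawal, Ding, Saberi and Ye [1] bound the loss from ignoring correlations in the decision itself, a loss that is zero in (1). De Oliveira, Ishii and Lin [4] are closest in motivation. They evaluate several signals about one common state under the least favourable correlation, with finitely many states and actions.

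For $n=1$, the conclusion of Theorem 1 is known as joint mixability; see Wang and Wang [17]. Puccetti, Wang and Wang [15] obtained it for identical marginals with density at least $3/l$ on a unit interval. For many equations, the closest result is that of Saunderson, Chandrasekaran, Parrilo and Willsky [16]. They show that leverage below $1/2$ gives a correlation matrix annihilating the corresponding subspace, which settles the case of standard normal marginals. Theorem 1 gives a dimension-free leverage condition for unequal, asymmetric marginals that may have atoms and gaps. The view of vector balancing as a coupling problem, used throughout Section 3, is also developed in [3].
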